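# More Hops Can Be Easier: The Exact Statistical Query Exponent of Compositional Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-fold composition task of Wang et al. (2025), a learner follows $k$ relations on $N$ objects, each made of an in-context permutation and a hidden one. The task is hard for statistical query (SQ) learners, and it becomes easy once shorter questions are added to the data. We ask what happens when a question may use a relation more than once.

For every fixed word $w$ in the relations and their inverses, we show that the SQ cost of learning anything about the hidden permutations is $\Theta(N^{m(w)})$. Here $m(w)$ is an explicit minimum over the labelled graphs on which $w$ can be read. One further factor of $N$ recovers a hidden permutation, or the quotient of two.

The exponent is far from monotone in the number of hops. When the relations are used cyclically, it equals $2k$ for $k$ hops and $2k+1$ for $2k$ hops, but only $4$ for $2k\pm1$ hops. As an application, we prove that gradient descent on a transformer learns $k$-fold composition from polynomially many examples, using a curriculum in which no question is shorter than the target.

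## 1 Introduction

The difficulty of a multi-hop question is usually measured by its number of hops. Wang et al. [1] gave this practice a theoretical basis. In their task, relation $i$ is a product $\sigma_i\pi_i$, where the permutation $\sigma_i$ appears in the context and $\pi_i$ must be learned. They showed that learning from questions that follow all $k$ relations has SQ cost $N^{\Omega(k)}$. They also showed that a transformer learns efficiently from questions with $1,2,4,\dots,k$ hops.

Their questions use each relation at most once. Ordinary questions need not: *who is the manager of the mentor of the manager of the mentor of Ada's manager?* The cyclic task of [1] already indexes relations modulo $k$, so its $r$-hop function makes sense for $r>k$. Does it keep getting harder? More generally, which property of a question determines how hard it is to learn from its answers?

A short calculation shows that length is not that property. Let $T$ be the product of all $k$ relations. For a uniform permutation, $T^2(x)=x$ has probability $2/N$. The answer to a $(2k+1)$-hop question therefore equals the answer to a one-hop question twice as often as chance would suggest, however large $k$ is. We identify all correlations of this kind and determine what it costs to exploit them.

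**Our contributions.** We measure an SQ learner with $q$ queries of tolerance $\tau$ by its cost $q/\tau^2$.

1. **The exponent of every question.** In Section 3 we define an integer $m(w)$ for each word $w$. Theorem 1 proves matching upper and lower bounds of order $N^{m(w)}$ on the cost of detecting any dependence on the hidden permutations.
2. **All hop counts.** Theorem 2 evaluates the exponent for every cyclic hop count and gives learners that recover all the hidden permutations. In particular, the cyclic task of [1] has cost $\Theta(N^{2k})$. Theorem 3 shows that a typical long question attains the largest possible exponent, $2k+1$.
3. **A curriculum of longer questions.** Theorem 4 trains the transformer of [1] to compute $k$-fold composition from $\tilde O(k^2N^6)$ examples, all of which have at least $k$ hops.

### 1.1 Related Work: Learning Compositional Tasks

The closest result is the lower bound of [1], which shows that $N^{\Omega(k)}$ queries are needed unless $\tau^2\le N^{-k/2+o(1)}$. It does not treat repeated relations and has no matching upper bound. Giapitzakis et al. [2] use Fourier analysis on symmetric groups to prove SQ hardness for semiautomata, where the word is the random input and the transitions are entirely hidden. Recent analyses of curricula [3, 4, 5] obtain their gains from shorter instances.

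Our exponent plays the role that the generative exponent plays for single-index models [6]. Sharp exponents for $q/\tau^2$ are also known for sparse functions [7]. The passage from a second-moment bound to an SQ lower bound is standard [8].

### 1.2 Related Work: Words in Random Permutations

Nica [9] determined the limiting number of fixed points of a word in random permutations, including the role of divisors for powers. Our main tool is the expansion of Puder and Parzanchevski [10], which is built on Stallings graphs [11]. Hanany and Puder [12] extended it to disconnected graphs.

A recent paper [13] proves that subgroups have independent images in all finite groups exactly when they use disjoint letters in some basis. Our Proposition 1 is a quantitative statement of the same kind. We derive it from [10] in the form we need, and we do not claim the link between independence and separation as new. Our contribution is the exponent $m(w)$, its identification with SQ cost, and the consequences for learning.

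## 2 Preliminaries

**Notation.** We identify $\alpha\in S_N$ with the matrix $\alpha_{yx}=\mathbf 1\{\alpha(x)=y\}$, and write $\mathsf U$ for the $N\times N$ matrix with all entries $1/N$. Words are read from right to left. Outside Section 5 and Appendix D, the word is fixed, $N\to\infty$, and implicit constants may depend on the word and on any fixed graph under discussion.

### 2.1 Compositional Questions

A *question* is a nonempty reduced word $w$ in the free group on $t_1,\dots,t_k$. It is *positive* if it contains no inverse letters. For hidden $\pi\in S_N^k$, the target is

$$f^w_\pi(\sigma,x)=w(\sigma_1\pi_1,\dots,\sigma_k\pi_k)(x),$$

where $(\sigma,x)$ is uniform on $S_N^k\times[N]$.

Let $w_r=t_r\cdots t_2t_1$, with indices taken modulo $k$. The $k$-fold composition task is the case $w=w_k$. In the *cyclic $r$-hop task*, the input also contains a uniform starting index $i\in[k]$. The label is then $\mathrm{hop}^r_i(x)$, the answer to the question $t_{i+r-1}\cdots t_i$.

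### 2.2 Statistical Queries

Let $P_\pi$ be the law of $(\sigma,x,f_\pi^w(\sigma,x))$, and let $P_0$ be its average over uniform $\pi$. We use the SQ model [14] with the normalization of [1]. A query is a function $g$ with $\sum_y\mathbb E_{\sigma,x}\,g(\sigma,x,y)^2\le1$, and the oracle returns $\mathbb E_{P_\pi}g$ up to an adversarial error of at most $\tau$. The informative part of the answer is

$$\delta_g(\pi)=\mathbb E_{P_\pi}g-\mathbb E_{P_0}g .$$

The centering of queries in [1] amounts to subtracting the known number $\mathbb E_{P_0}g$.

## 3 Statistical Query Complexity

A *labelled graph* is a finite directed multigraph with edge labels in $[k]$. It is *folded* if no two edges with the same label share a tail or share a head. We write $\chi=|V|-|E|$, and the rank of a connected graph is $\operatorname{rk}=1-\chi$.

A walk spells a word, with an inverse letter for each edge crossed backwards. It also defines an element $\tilde w$ of the free group $F(E)$ on the edges. We say that an element $\omega$ of a free group $J$ is *separated from* a subgroup $A$ if $J=A*B$ for some subgroup $B$ containing $\omega$.

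**Definition 1 (Shortcut exponent).** A *shortcut* for $w$ consists of a connected folded graph $\Delta$, a walk in $\Delta$ spelling $w$ from a vertex $\mathsf x$ to a vertex $\mathsf y$, and a set of edges $\Gamma$ such that $\tilde w$ is not separated from $F(\Gamma)$ in $F(E(\Delta))$.

Let $\mathrm{Out}$ be the set of tails of edges in $\Gamma$. Let $\mathrm{In}$ consist of their heads together with $\mathsf x$ and $\mathsf y$. The *weight* of the shortcut is

$$|\mathrm{Out}|+|\mathrm{In}|+2\operatorname{rk}\Delta-1,$$

and $m(w)$ is the minimum weight of a shortcut for $w$.

The graph $\Delta$ describes a way in which the chain of reasoning can run into itself, and each cycle makes this less likely by a factor of $N$. The set $\Gamma$ is the part that the learner guesses and checks. To see why separation matters, put independent uniform permutations on the edges. If the walk is separated from $\Gamma$, its product is independent of the permutations on $\Gamma$, so checking them reveals nothing.

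Three facts follow directly from the definition.

* Deleting the edges and vertices off the walk leaves a shortcut of no larger weight. So the minimum is over finitely many graphs.
* An edge crossed exactly once must belong to $\Gamma$. Otherwise $\tilde w$ could replace that edge in the basis and would be separated.
* The one-vertex graph with all $k$ loops in $\Gamma$ is a shortcut. Hence $m(w)\le2k+1$, whatever the length of $w$.

**Theorem 1.** *Let $w$ be any question, let $m=m(w)$, and set $\pi_0=\mathrm{id}$.*

1. *Consider any learner that makes $q$ queries of tolerance $\tau$, and let $\pi$ be uniform. With probability $1-O(q/(\tau^2N^m))$, the oracle can answer every query $g$ with $\mathbb E_{P_0}g$. Against such an oracle, the expected accuracy of the learner is $O(1/N+q/(\tau^2N^m))$.*
2. *A nonadaptive learner of cost $O(N^m)$ distinguishes $P_\pi$ from $P_0$, for every $\pi$.*
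3. *There are indices $0\le i<j\le k$ and a learner of cost $O(N^{m+1})$ that, for every $\pi$, outputs $\pi_j\pi_i^{-1}$ with probability $1-O(1/N)$.*

The quotient in part 3 is unavoidable, since the answers to $t_2t_1^{-1}$ depend on $\pi$ only through $\pi_2\pi_1^{-1}$.

**Proof Sketch.** The largest value of $\mathbb E_\pi\delta_g(\pi)^2$ is governed by the operator norm of one Fourier coefficient of the word map. We split this matrix according to which of its indices coincide. Each piece is controlled by the covariance between the label and the number of copies of a small graph $\Gamma$, divided by $N^{(|\mathrm{Out}|+|\mathrm{In}|)/2}$.

The covariance expands over quotient graphs $\Delta$. The separated ones contribute exactly zero, and at a suitable minimizer the leading terms of the others are nonnegative and do not all vanish. The matching learner guesses the hidden entries on $\Gamma$ and tests each guess with one query. The full proof is in Appendices A and B.

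## 4 Difficulty as a Function of the Number of Hops

**Theorem 2.** *For $k\ge2$ and $r\ge1$,*

$$m(w_r)=\begin{cases}2r,& r\le k,\\ 2k+1,& r\in\{2k,3k,\dots\},\\ 2+2\operatorname{dist}(r,\{2k,3k,\dots\}),&\text{otherwise.}\end{cases}$$

*In the cyclic $r$-hop task, constant accuracy requires cost $\Omega(N^{m(w_r)})$. All of $\pi$ can be recovered at cost $O(N^{m(w_r)})$, except possibly when $r=1$ or $r$ is adjacent to one of $2k,3k,\dots$. In those cases cost $O(N^{m(w_r)+1})$ suffices.*

For $k=5$ the exponents are as follows. Each of the hardest hop counts lies between two whose exponent does not depend on $k$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $m(w_r)$ | 2 | 4 | 6 | 8 | 10 | 10 | 8 | 6 | 4 | 11 | 4 | 6 | 6 | 4 | 11 | 4 |

Repetition alone does not make a question easy.

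**Theorem 3.** *Fix $k\ge2$. All but an $e^{-\Omega(r)}$ fraction of the positive questions of length $r$ have $m(w)=2k+1$. For each such question, all of $\pi$ can be recovered with probability $1-O(1/N)$ at cost $O(N^{2k+2})$.*

**Proof Sketch.** For positive questions, a degree count shows that every edge of $\Gamma$ costs at least two units of weight. For $w_r$ with $r>k$, an optimal shortcut winds the walk around a $k$-cycle and takes $\Gamma$ to be an arc between its endpoints. For a random question, a shortcut of weight at most $2k$ would compress the word. See Appendix C.

## 5 Gradient-based Learning from Longer Questions

### 5.1 Training Procedure

We use the architecture and initialization of [1], with readout scale $1$. Let $k=2^{L-1}$. There is one token for each $(i,j)\in[k]\times[N]$. Its embedding has $L+2$ blocks of dimension $kN$. The first two blocks are $e_i\otimes e_j$ and $e_i\otimes e_{\sigma_i(j)}$, and the rest are zero.

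Layer $\ell\in[L]$ maps

$$X\mapsto X+W_{OV}^{(\ell)}X\operatorname{softmax}(X^\top W^{(\ell)}X),$$

where the softmax acts on columns and the fixed matrix $W_{OV}^{(\ell)}$ copies block $\ell+1$ into block $\ell+2$. Readout $\ell$ sums block $\ell+2$ over its $[k]$ index, which gives $N$ logits.

All the matrices $W^{(\ell)}$ start at zero. In stage $\ell$ we draw $M$ fresh examples of the cyclic $r_\ell$-hop task. We then take one gradient step of size $\eta$ on $W^{(\ell)}$ alone, using the cross-entropy loss of readout $\ell$ at the queried token. The hop counts are

$$(r_1,\dots,r_L)=(2k+1,\ 2k+2,\ 2k+4,\ \dots,\ 2k+k/2,\ k).$$

### 5.2 Main Theorem

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every power of two $k\ge4$, every $N\ge3$ and every $\pi$. Suppose that $M\ge Ck^2N^6L^4\log(kN/\delta)$ and $\eta\ge Ck^2N^4\log(kN)$. Then, with probability at least $1-\delta$, the largest logit of readout $L$ at token $(i,j)$ is the one indexed by $\mathrm{hop}_i^k(j)$, simultaneously for all $\sigma,i,j$.*

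### 5.3 Proof Sketch

Before the last stage, each term of the gradient depends on the label and on fewer than $k$ of the relations. Averaging over one unused relation turns the $(2k+s)$-hop label into a noisy $s$-hop label. The population gradient is therefore exactly $1/(N-1)$ times that of the easy-to-hard curriculum. The rest follows the layerwise strategy of [1], and Appendix D gives a complete argument.

## 6 Discussion and Future Directions

**Easy examples need not be short.** The curriculum of [1] works because its early labels correlate with what the model can already compute. Theorem 4 shows that questions longer than the target can supply the same correlations at polynomial cost.

**Complete learning of arbitrary questions.** For a general word, Theorem 1 locates the first information that can be learned. We have established complete recovery only in the settings of Theorems 2 and 3. A general answer appears to need a version of $m(w)$ relative to the relations already known.

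**Scope.** Theorems 1–3 concern SQ learners and a fixed question with $N$ large. They say nothing about algorithms outside that model, or about questions whose length grows with $N$.

## A Covariances with Graph Patterns

Let $\alpha$ be uniform on $S_N^k$, and put $\Xi(\alpha)=w(\alpha)-\mathbb E\,w(\alpha)$. Write $m=m(w)$.

A *pattern* is a labelled graph $\Gamma$ with marked vertices $\mathsf x,\mathsf y$, possibly equal, in which every unmarked vertex meets an edge. It need not be connected or folded. Define $\mathrm{Out}$ and $\mathrm{In}$ as in Definition 1, and let $v(\Gamma)=|\mathrm{Out}|+|\mathrm{In}|$. Merging vertices never increases $v$. The edge set $\Gamma$ of a shortcut, with its endpoints and marks, is a folded pattern.

For an edge $e$, write $i(e)$ for its label, $e^-$ for its tail and $e^+$ for its head. Define

$$D(\Gamma)=\sum_{\phi:V(\Gamma)\to[N]}\mathbb E\Big[\Xi(\alpha)_{\phi(\mathsf y),\phi(\mathsf x)}\prod_{e}\mathbf 1\{\alpha_{i(e)}(\phi(e^-))=\phi(e^+)\}\Big].$$

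Call $\Gamma$ *tight* if $|D(\Gamma)|=\Theta(N^{(v(\Gamma)+1-m)/2})$.

**Proposition 1.**

*(a) Every pattern satisfies $D(\Gamma)=O(N^{(v(\Gamma)+1-m)/2})$.*

*(b) Among the shortcuts of weight $m$ whose walk covers $\Delta$, take any one whose pattern has the fewest vertices. That pattern is tight.*

### A.1 Separation

**Lemma 1.**

*(a) Let $A\le M\le J$ be free groups and let $\omega\in M$. If $\omega$ is separated from $A$ in $J$, then it is separated from $A$ in $M$. The converse holds if $M$ is a free factor of $J$.*

*(b) Let $\Delta'\to\Delta$ be a label-preserving map of folded graphs that sends an edge set $\Gamma'$ into $\Gamma$. If the image of a walk in $\Delta'$ is separated from $F(\Gamma)$, then the walk is separated from $F(\Gamma')$.*

*Proof.* (a) If $J=A*B$, the Kurosh subgroup theorem gives $M=A*(M\cap B)*C$ for some $C$. For the converse, add a free complement of $M$ to the factor containing $\omega$.

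(b) Choose a basis $\Gamma\sqcup B$ of $F(E(\Delta))$ such that the image of the walk is a word in $B$. Relabel each edge of $\Delta'$ by its image in $\Delta$. Add edges until each new label defines a permutation of $V(\Delta')$, and call the result $\hat\Delta$.

Every element of $F(E(\Delta))$ now lifts, from every vertex, to an element of $F(E(\hat\Delta))$. The lifts of the basis elements generate this group, and their number equals its rank. They therefore form a basis. The edges of $\Gamma'$ are lifts of elements of $\Gamma$, while the walk is a word in lifts of elements of $B$. This gives separation in $F(E(\hat\Delta))$, and part (a) gives it in $F(E(\Delta'))$. ∎

### A.2 The Puder–Parzanchevski Expansion

Let $H$ be a finitely generated subgroup of a free group. A subgroup $M\ge H$ is an *algebraic extension* if no proper free factor of $M$ contains $H$. There are finitely many of these. For finitely generated $J\ge H$, let $\Phi_{H,J}$ be the expected number of common fixed points of the image of $H$ under a uniform homomorphism $J\to S_N$.

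**Fact** ([10], Propositions 5.1 and 7.2). *There are functions $R_{H,M}=(1+O(1/N))N^{1-\operatorname{rk}M}$, indexed by the algebraic extensions $M$ of $H$, such that $\Phi_{H,J}=\sum_{M\le J}R_{H,M}$ for every $J$.*

We translate this to a possibly disconnected labelled graph $Z$. For a partition $P$ of its vertices, let $Z/P$ be the quotient, with parallel edges of the same label and direction merged. Call $P$ *closed* if $Z/P$ is folded, and write $Q\le P$ if $Q$ refines $P$.

For closed $P$, put independent uniform permutations on the edges of $Z/P$. Let $\Phi_Z(P)$ be the expected number of maps $\phi:V(Z)\to[N]$ such that, for every edge $e$, the permutation on the image of $e$ sends $\phi(e^-)$ to $\phi(e^+)$.

Fix a set $O\subseteq V(Z)$ that meets every component. The *cone* over $Z/P$ has a new base vertex and, for each $o\in O$, an edge with its own fresh label from the base to the image of $o$. Let $J_P$ be the group of words spelled by closed walks at the base. For closed $P$, the cone is folded and connected, so

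$$\operatorname{rk}J_P=|O|-\chi(Z/P).\tag{1}$$

**Lemma 2.** *There is a family of closed partitions, called algebraic, such that for every closed $P$,*

$$\Phi_Z(P)=\sum_{Q\le P}R_Z(Q).$$

*Here $R_Z(Q)=(1+O(1/N))N^{\chi(Z/Q)}$ for algebraic $Q$, and $R_Z(Q)=0$ otherwise. Moreover, every closed $P$ has an algebraic refinement $Q$ for which $J_Q$ is a free factor of $J_P$.*

*Proof.* Let $H$ be the group of words spelled by closed walks at the base of the cone over $Z$. Maps on that cone that respect all its edges correspond to common fixed points of $H$. The base has $N$ possible values, and each fresh edge is respected with probability $1/N$. Hence $\Phi_Z(P)=N^{|O|-1}\Phi_{H,J_P}$.

Let $M$ be an algebraic extension of $H$. Map the cone over $Z$ into the Schreier graph of $M$, and let $Q$ be the resulting closed partition of $V(Z)$. The image is the cone over $Z/Q$, possibly with its base identified with one other vertex. In both cases $J_Q$ is a free factor of $M$ that contains $H$, so $J_Q=M$.

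Next, $M\le J_P$ holds exactly when $Q\le P$. Indeed, refinement gives a map of cones and hence an inclusion of groups. Conversely, inclusion gives a map of Schreier graphs, and the cone over $Z/P$ embeds in the Schreier graph of $J_P$.

The expansion now follows from the Fact and (1). For the last claim, take a free factor of $J_P$ of least rank that contains $H$. ∎

### A.3 Proof of Proposition 1

Form $Z$ from $\Gamma$ by attaching a new path that spells $w$ from $\mathsf x$ to $\mathsf y$. Form $Z'$ in the same way, but label the path with a primed copy of the alphabet. The two graphs have the same vertices. In both, take $O=V(\Gamma)$.

Every partition that is closed for $Z$ is closed for $Z'$. For such a partition $P$, set

$$D_P=\Phi_Z(P)-\Phi_{Z'}(P).$$

The one-block partition gives $D(\Gamma)$. If $K$ is closed for $Z'$, let $\bar K$ be its finest coarsening that is closed for $Z$. Lemma 2 gives

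$$D_P=\sum_{Q\le P}\tilde D(Q),\qquad \tilde D(Q)=R_Z(Q)-\sum_{K:\bar K=Q}R_{Z'}(K),\tag{2}$$

where $Q$ ranges over partitions closed for $Z$.

Let $J'_K$ be the cone group of $Z'/K$. Erasing primes and folding turns $Z'/K$ into $Z/\bar K$, and induces a surjection $J'_K\to J_{\bar K}$. By (1),

$$\chi(Z'/K)\le\chi(Z/\bar K).\tag{3}$$

If equality holds, the surjection is an isomorphism, because the two free groups have the same finite rank. In every case, $\tilde D(Q)=O(N^{\chi(Z/Q)})$.

Call $P$ *linked* if the walk in $Z/P$ is not separated from the image of $\Gamma$. If $P$ is not linked, the product along the walk is independent of the permutations on that image, so $D_P=0$. By Lemma 1(b), the same holds for all closed refinements of $P$. Möbius inversion of (2) then gives $\tilde D(P)=0$. Therefore

$$D(\Gamma)=\sum_{P\text{ linked}}\tilde D(P).\tag{4}$$

**Part (a).** Let $P$ be linked. The component of $Z/P$ that contains the walk, together with the edges of $\Gamma$ in it, is a shortcut. Every other component contributes at least $2$ to the value of $v$ on the image of $\Gamma$, and at most $1$ to $\chi$. Hence

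$$m\le\text{weight of this shortcut}\le v(\Gamma)+1-2\chi(Z/P).\tag{5}$$

Substituting into (4) proves (a).

**Part (b).** Put $\chi^*=(v(\Gamma)+1-m)/2=\chi(\Delta)$. Suppose that $P$ is linked and $\chi(Z/P)=\chi^*$. The shortcut in (5) then has weight $m$. By our choice of $\Gamma$, its pattern has at least $|O|$ vertices, since otherwise deleting everything off its walk would give a better choice. So $O$ maps injectively into $Z/P$.

Let $A$ be the cone group of $\Gamma$. Let $\omega$ be the closed walk that goes from the base to $\mathsf x$, follows the path, and returns from $\mathsf y$. Whenever $O$ maps injectively,

$$P\text{ is linked}\iff\omega\text{ is not separated from }A\text{ in }J_P.\tag{6}$$

To see this, cone over all the vertices of $Z/P$. The resulting group is the free group on $E(Z/P)$, with $A$ corresponding to $F(\Gamma)$ and $\omega$ to $\tilde w$. It contains $J_P$ as a free factor, so Lemma 1(a) applies.

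Now suppose that $\bar K=P$ and equality holds in (3). The set $O$ also maps injectively into $Z'/K$. The walk there uses only primed edges, so it is separated from $\Gamma$. By (6) applied to $Z'$, the primed version of $\omega$ is separated from $A$ in $J'_K$. The isomorphism $J'_K\to J_P$ then separates $\omega$ from $A$, which contradicts (6).

So (3) is strict for every such $K$, and $\tilde D(P)=R_Z(P)+O(N^{\chi^*-1})$. By (4),

$$D(\Gamma)=(c+O(1/N))N^{\chi^*},$$

where $c$ is the number of linked algebraic partitions with Euler characteristic $\chi^*$.

It remains to show that $c\ge1$. Since the walk covers $\Delta$, we have $\Delta=Z/P_1$ for a linked partition $P_1$ that is injective on $O$. Let $Q\le P_1$ be the algebraic refinement from Lemma 2. By (6) and Lemma 1(a), $Q$ is linked. By (1), $\chi(Z/Q)\ge\chi^*$, and (5) forces equality. ∎

## B Proof of Theorem 1

### B.1 Lower Bound

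**Lemma 3.** *Every query satisfies $\mathbb E_\pi\delta_g(\pi)^2=O(N^{-m})$.*

*Proof.* Regard $g(\sigma)$ as an $N\times N$ matrix, so that $\mathbb E\|g(\sigma)\|_F^2\le N$. Then

$$N\delta_g(\pi)=\mathbb E_\sigma\langle g(\sigma),\Xi(\sigma\pi)\rangle=(\mathcal A^*g)(\pi),\qquad (\mathcal A\psi)(\sigma)=\mathbb E_\alpha\,\Xi(\alpha)\,\psi(\sigma^{-1}\alpha).$$

It suffices to prove $\|\mathcal A\|^2=O(N^{1-m})$.

View $\Xi(\alpha)$ as a column vector of length $N^2$. Up to the substitution $\sigma\mapsto\sigma^{-1}$, the operator $\mathcal A$ is $\mathbb E[\Xi(\alpha)\otimes\mathcal R(\alpha)]$, where $\mathcal R$ is the right regular representation of $S_N^k$.

Let $i_1,\dots,i_r$ be the indices of the letters of $w$, and let $\rho(\alpha)=\alpha_{i_1}\otimes\cdots\otimes\alpha_{i_r}$. The entries of $\Xi$ are linear combinations of entries of $\rho$, because $\alpha_i^{-1}=\alpha_i^\top$ and each column of $\rho$ sums to $1$. By Schur orthogonality, irreducible representations that do not occur in $\rho$ contribute zero. Hence $\|\mathcal A\|\le\|W\|$, where

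$$W_{(x,y,z_1,\dots,z_r),(u_1,\dots,u_r)}=\mathbb E\Big[\Xi(\alpha)_{yx}\prod_{e=1}^r\mathbf 1\{\alpha_{i_e}(u_e)=z_e\}\Big].$$

By conjugation invariance, an entry depends only on which of its indices are equal. Each of the $O(1)$ possibilities defines a pattern $\Gamma$, say with $n$ vertices. The corresponding entries equal

$$\frac{D^{\rm inj}(\Gamma)}{N(N-1)\cdots(N-n+1)},$$

where $D^{\rm inj}$ restricts the sum defining $D$ to injective maps. There are at most $N^{n-|\mathrm{In}|}$ such entries in each row and at most $N^{n-|\mathrm{Out}|}$ in each column. This piece of $W$ therefore has norm $O(|D^{\rm inj}(\Gamma)|N^{-v(\Gamma)/2})$.

By inclusion–exclusion, $D^{\rm inj}(\Gamma)$ is a fixed linear combination of the values of $D$ on quotients of $\Gamma$. Proposition 1(a) bounds each of these by $O(N^{(v(\Gamma)+1-m)/2})$. Summing the pieces proves the lemma. ∎

To prove part 1, fix the learner's random bits and run it on the answers $\mathbb E_{P_0}g$. Its queries and its output are then independent of $\pi$. By Lemma 3 and Markov's inequality, the probability that some answer is illegal is $O(q/(\tau^2N^m))$.

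A fixed predictor has expected accuracy at most the largest entry of $\mathbb E\,w(\alpha)$. This is $O(1/N)$, because the matrix is conjugation invariant and has bounded trace [9].

### B.2 Upper Bounds

Let $\Gamma$ be any tight folded pattern. Put $b=|\mathrm{Out}|$ and $\chi^*=(v(\Gamma)+1-m)/2$. Add a loop with label $0$ at each vertex of $\mathrm{Out}\cap\mathrm{In}$, and set $\sigma_0=\alpha_0=\mathrm{id}$. Call the edges of the enlarged graph *ports*, and let $\lambda$ be their number.

**The queries.** A *guess* assigns a value $a_e\in[N]$ to each port, with distinct values on ports that have the same nonzero label. Let $h_a(\sigma,x,y)$ indicate that some $\phi:\mathrm{In}\to[N]$ satisfies

$$\phi(\mathsf x)=x,\qquad\phi(\mathsf y)=y,\qquad\phi(e^+)=\sigma_{i(e)}(a_e)\ \text{ for all ports }e.$$

There is at most one such $\phi$. Summing over $\phi$ gives $\sum_y\mathbb E\,h_a^2=O(N^{|\mathrm{In}|-\lambda-1})$. So

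$$g_a=cN^{(\lambda+1-|\mathrm{In}|)/2}h_a$$

is a valid query for a small constant $c>0$.

**Their answers.** Put $u_e=\pi_{i(e)}^{-1}(a_e)$. Then $\delta_{h_a}(\pi)=\kappa(u)/N$, where

$$\kappa(u)=\sum_{\phi:\mathrm{In}\to[N]}\mathbb E\Big[\Xi(\alpha)_{\phi(\mathsf y),\phi(\mathsf x)}\prod_e\mathbf 1\{\alpha_{i(e)}(u_e)=\phi(e^+)\}\Big].$$

This depends only on the partition $Q$ of the ports according to the values $u_e$. We call $Q$ the *type* of the guess. Let $Q^*$ be the partition by tails, which has $b$ blocks, and call a guess of that type *correct*.

For any partition $Q$, the sum of $\kappa(u)$ over all $u$ that are constant on its blocks equals $D(\Gamma^Q)$. Here $\Gamma^Q$ is obtained by drawing each port as an edge from its block to its head and contracting the edges labelled $0$. We have $v(\Gamma^Q)\le|Q|+|\mathrm{In}|$ and $\Gamma^{Q^*}=\Gamma$. Inclusion–exclusion over the coarsenings of $Q$, Proposition 1(a) and tightness give

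$$\kappa(Q)=O\big(N^{\chi^*-b+(b-|Q|)/2}\big),\qquad|\kappa(Q^*)|=\Theta(N^{\chi^*-b}).\tag{7}$$

Let $\gamma$ be the common value of $|\delta_{g_a}(\pi)|$ on correct guesses. It depends only on $w$, $\Gamma$ and $N$, and (7) gives $\gamma^2=\Theta(N^{\lambda-b-m})$.

Take $\tau=\gamma/8$, and *flag* a guess if its answer differs from $\mathbb E_{P_0}g_a$ by at least $\gamma/2$. For large $N$, every correct guess is flagged, and the type of every flagged guess has at most $b$ blocks. Under $P_0$, no guess is flagged.

**Detection.** Choose one port at each tail and call it the *anchor* of that tail. Query all guesses whose anchors take values in $[b]$. One of these is correct: choose the anchors greedily so that their values $u_e$ are distinct, and fill in the other ports accordingly. This is a valid guess because $\Gamma$ is folded. We used $O(N^{\lambda-b})$ queries, so the cost is $O(N^m)$. This proves part 2.

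**Recovery.** Some tail has two ports. Otherwise every map $\mathrm{In}\to[N]$ would have exactly one extension respecting the edges of $\Gamma$, which would give $D(\Gamma)=0$.

Let $e,e'$ be any two ports with a common tail. Their labels $i,j$ are distinct. Choose the anchors of the other $b-1$ tails uniformly at random, and query all $O(N^{\lambda-b+1})$ guesses with those anchors. *Accept* a pair $(z,z')$ if some flagged guess has $(a_e,a_{e'})=(z,z')$.

If $z'=\pi_j\pi_i^{-1}(z)$, the pair is accepted unless two of the $b$ anchor values of $u$ collide. This has probability $O(1/N)$.

For any other pair, the values of two different blocks are prescribed. So at most $O(N^{b-2})$ guesses extend the pair and have a type with at most $b$ blocks. The probability that the random anchors match one of them is $O(1/N)$.

These bounds hold whatever the oracle does. A majority vote over five independent repetitions errs on a given pair with probability $O(N^{-3})$. A union bound over the $N^2$ pairs proves part 3. ∎

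## C Positive Questions

Consider a shortcut for a positive question, with a walk that covers $\Delta$. Let $\varepsilon=1$ if $\mathsf y$ has no outgoing edge in $\Delta$, and $\varepsilon=0$ otherwise.

All but $\varepsilon$ of the vertices outside $\mathrm{Out}$ are tails of edges outside $\Gamma$. Every vertex outside $\mathrm{In}$ is the head of such an edge. Thus $2|V|-v(\Gamma)\le2(|E|-|\Gamma|)+\varepsilon$, where $|\Gamma|$ counts edges. Equivalently,

$$\text{weight}\ \ge\ 2|\Gamma|+1-\varepsilon.\tag{8}$$

### C.1 Proof of Theorem 2

**The case $r\le k$.** The walk crosses each edge once, so $|\Gamma|=r$ and the weight is at least $2r$. The path attains this weight. Its pattern has $D=N-1$, so it is tight.

**Averaging over one relation.** Now let $r=nk+s>k$, with $0\le s<k$. Put $H=t_s\cdots t_1$, $G=t_k\cdots t_{s+1}$ and $T=GH$. Then

$$w_r=HT^n=G^{-1}T^{n+1}.$$

In a uniform permutation, the length of the cycle through a given point is uniform on $[N]$. Hence, for $N\ge n$,

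$$\mathbb E\,T^n=\mathsf U+c_n(I-\mathsf U),\qquad c_n=\frac{d(n)-1}{N-1},\tag{9}$$

where $d(n)$ is the number of divisors of $n$.

The permutation $T$ is uniform given any $k-1$ of its factors. For $s=0$, averaging $\Xi$ over any one relation therefore gives zero. For $s>0$, averaging over one relation in $G$, or over one in $H$, gives respectively

$$c_n(H-\mathsf U)\qquad\text{or}\qquad c_{n+1}(G^{-1}-\mathsf U).\tag{10}$$

**Shortcuts.** Let $\Delta$ be the directed $k$-cycle spelling $T$.

If $s=0$, take all the edges as $\Gamma$. The weight is $2k+1$, and $D(\Gamma)=1-d(n)/N$.

If $s>0$, take the arc spelling $G$. By (10), the product along the walk depends on this arc, so the walk is not separated from it. The weight is $2(k-s)+2$, and $D(\Gamma)=d(n+1)-1$. If also $n\ge2$, the arc spelling $H$ is a shortcut of weight $2s+2$, with $D(\Gamma)=d(n)-1$.

This proves that $m(w_r)$ is at most the stated value. Once equality is shown, these values of $D$ also show that the best of these patterns is tight.

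**Optimality.** Take a tight shortcut from Proposition 1(b).

Suppose that its walk repeats an edge. Since $\Delta$ is folded, the walk is periodic from the first use of that edge, so $\varepsilon=0$. If instead no edge is repeated, then $|\Gamma|=r$. By (8), the weight is at least $\min(2r,2|\Gamma|+1)$. If $\Gamma$ contains all $k$ labels, this is at least $2k+1$, and we are done.

Otherwise, average over a missing label in the definition of $D(\Gamma)$. Since $D(\Gamma)\ne0$, we must have $s>0$. By (10), $D(\Gamma)$ equals either $c_n$ times its value for the question $H$, or $c_{n+1}$ times its value for the question $G^{-1}$. The first option requires $n\ge2$.

We know that $m(H)=2s$. Also $m(G^{-1})=2(k-s)$, because Definition 1 is symmetric in $\mathsf x$ and $\mathsf y$. Since $c_n,c_{n+1}=O(1/N)$, tightness and Proposition 1(a) give $m(w_r)\ge2s+2$ in the first case and $m(w_r)\ge2(k-s)+2$ in the second. This proves the formula.

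**The cyclic lower bound.** A cyclic query is an average of $k$ queries, one for each starting index, whose squared norms average to at most $1$. By convexity, Lemma 3 and its consequence for accuracy still hold.

**Complete recovery.** Restrict the queries to starting index $1$, which loses a constant factor. Apply Appendix B.2 to the tight path, arc or cycle found above. It has $b$ edges with distinct labels, and each tail has two ports. A guess is therefore a list of $b$ claims of the form $\pi_i(z_i)=a_i$, and $\tau^2=\Theta(N^{b-m})$.

For arbitrary permutations $\beta_i$, indexed modulo $k$, the substitution $\alpha_i\mapsto\beta_{i+1}\alpha_i\beta_i^{-1}$ preserves the uniform law. It sends $\Xi$ to $\beta_{r+1}\Xi\beta_1^{-1}$. So $\kappa$ is unchanged if each pair $(z_i,\pi_i^{-1}(a_i))$ is relabelled by its own permutation $\beta_i$. Thus $\kappa$ depends only on which claims are true.

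If all the claims are true, then $\kappa=\kappa(Q^*)$. If one is false, then $\kappa$ equals its value on a type with more than $b$ blocks. By (7), a guess is flagged exactly when all its claims are true.

Fix the values $z_i$ and find a true list with $N^b$ queries. Then let one claim range over all $N^2$ possibilities, which reveals one hidden permutation. Repeating this for every starting index reveals all of them. The cost is $O((N^b+N^2)N^{m-b})$. This is $O(N^m)$ if $b\ge2$ and $O(N^{m+1})$ if $b=1$, and the latter occurs exactly in the listed cases. ∎

### C.2 Proof of Theorem 3

We use a counting argument in the style of [15]. Suppose that $w$ has a shortcut of weight at most $2k$ whose walk covers $\Delta$. Then $\operatorname{rk}\Delta\le k-1$, and $|\Gamma|\le k$ by (8). Every edge outside $\Gamma$ is crossed at least twice. So at least $(r-k)/2$ steps of the walk reuse an edge.

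Reveal the walk one step at a time. At most $k-1$ steps create a new edge into an old vertex, and every run of reused edges begins immediately after such a step. There are $r^{O(k)}$ choices for the times and endpoints of these steps and for the lengths of the runs.

A new edge has at most $k$ possible labels. When an edge is about to be reused, every vertex of the explored graph has an outgoing edge. In that graph,

$$\sum_{u}(\deg^+u-1)=\operatorname{rk}-1\le k-2,$$

so the step has at most $k-1$ choices.

The fraction of such words is therefore at most $r^{O(k)}(1-1/k)^{(r-k)/2}$. All other words have $m(w)=2k+1$.

For those words, the one-vertex pattern with all $k$ loops is tight by Proposition 1(b). Its only tail has ports labelled $0,1,\dots,k$. The recovery procedure of Appendix B.2, applied to each pair of labels $(0,j)$, returns every $\pi_j$. ∎

## D Proof of Theorem 4

Write $\alpha_i=\sigma_i\pi_i$. At stage $\ell$, put $s=2^{\ell-1}$, and put $h=s/2$ if $\ell\ge2$.

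The *intended key* of token $(i,j)$ is $(i,\pi_i(j))$ in layer $1$, and $(i+h,\mathrm{hop}_i^h(j))$ in layer $\ell\ge2$. If every layer attends only to intended keys, then block $\ell+2$ of token $(i,j)$ is $e_{i+s-1}\otimes e_{\mathrm{hop}_i^s(j)}$. We call these embeddings *ideal*.

### D.1 Gradient Computation

Let $X$ be the input to layer $\ell$. For each token $t$, let $v_t\in\mathbb R^N$ be its block $\ell+1$, summed over the $[k]$ index, and let $\bar v$ be the mean of these vectors. At $W^{(\ell)}=0$, an example with query $(i,j)$ and label $y$ has negative gradient $V/(kN)$, where

$$V=\sum_t\langle e_y-\operatorname{softmax}(\bar v),\,v_t-\bar v\rangle\,X_tX_{(i,j)}^\top .$$

On ideal inputs, $\bar v=\mathbf 1/N$, and the coefficient of token $t$ is $\langle e_y-\mathbf 1/N,v_t\rangle$. Each coordinate is nonzero in at most one token, so all entries of $V$ lie in $[-1,1]$.

**Short labels.** First take $y=\mathrm{hop}_i^s(j)$, as in [1], and let $\bar V=\mathbb EV$ on ideal inputs. Put $\gamma_i=(\operatorname{fix}(\pi_i)-1)/(N-1)$. For the query $(i,j)$, we compute the scores

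$$S(p,z)=kN\,X_{(p,z)}^\top\bar VX_{(i,j)}.$$

We use the following identity, which holds by symmetry and a comparison of traces:

$$\mathbb E_{\sigma_i,j}\big[(e_{\alpha_i(j)}-\mathbf 1/N)\,e_{\sigma_i(j)}^\top\big]=\gamma_i(I-\mathsf U)/N.\tag{11}$$

Let $\ell=1$. The keys with index $p$ contribute $e_{\sigma_p^{-1}(y)}-\mathbf 1/N$ in their first block and $e_y-\mathbf 1/N$ in their second. If $p\ne i$, the first vector has mean zero given the query. If $p=i$, it equals $e_{\pi_i(j)}-\mathbf 1/N$, which correlates only with the first query block. The second vector correlates only with the second query block, through (11). Thus

$$S(p,z)=\mathbf 1\{p=i\}\Big(\mathbf 1\{z=\pi_i(j)\}-\tfrac1N\Big)+\gamma_i\Big(\mathbf 1\{\sigma_p(z)=\sigma_i(j)\}-\tfrac1N\Big).$$

Let $\ell\ge2$. The keys with index $p$ depend only on $\sigma_p,\dots,\sigma_{p+h-1}$. If $p\ne i+h$, one of $\sigma_{i+h},\dots,\sigma_{i+2h-1}$ appears in neither these keys nor the query. The label is then conditionally uniform, and the contribution vanishes.

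If $p=i+h$, the key whose value equals the label is the intended key. Each of its filled blocks after the first is uniform given the query. Its first block encodes $\mathrm{hop}_i^h(j)$, which is also stored in query block $\ell+1$. This value is independent of each earlier query block, except for block $2$ when $\ell=2$, where (11) applies. Thus

$$S(p,z)=\mathbf 1\{p=i+h\}\Big[\mathbf 1\{z=\mathrm{hop}_i^h(j)\}-\tfrac1N+\mathbf 1\{\ell=2\}\,\gamma_i\Big(\mathbf 1\{z=\sigma_i(j)\}-\tfrac1N\Big)\Big].$$

If $\pi_i(j)=j$, then $0\le\gamma_i\le1$. Otherwise $-\frac1{N-1}\le\gamma_i\le1-\frac2{N-1}$. In both cases the displayed formulas show that, for $N\ge3$, the intended key beats every other key by at least $1/N$.

**Long labels.** For $\ell<L$, the actual label is $y=\mathrm{hop}_i^s(T^2(j))$, where $T=\mathrm{hop}_i^k$.

Fix $i$ and $p$. The query, the keys with index $p$, and $\mathrm{hop}_i^s$ together involve at most $s+\max(1,s/2)<k$ relations. Given those relations, $T$ is uniform. By (9), the conditional mean of $e_y-\mathbf 1/N$ is

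$$\frac{e_{\mathrm{hop}_i^s(j)}-\mathbf 1/N}{N-1}.$$

Hence $\mathbb EV=\bar V/(N-1)$.

It follows that, in every stage, the ideal scores $X_t^\top(\mathbb EV)X_{(i,j)}$ favour the intended key by at least $\mu=1/(kN^3)$, on every input.

### D.2 Sampling and Perturbation Errors

Let $\epsilon=c/(k^2N^4L^3)$ for a small absolute constant $c$. We show by induction that each trained layer puts weight at least $1-\epsilon$ on the intended key, on every input.

Assume this for the layers before $\ell$. Each filled block is then a probability vector within $2L\epsilon$ of its ideal value in $\ell_1$ norm, because each layer adds an error of at most $2\epsilon$. Replacing ideal inputs by actual ones changes each entry of $V$ by $O(kNL\epsilon)$.

By Hoeffding's inequality and our choice of $M$, with probability at least $1-\delta/L$, every entry of the ideal sample mean of $V$ is within $c\mu/L^2$ of its expectation.

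The columns of $X$ have $\ell_1$ norm at most $L+1$. So, on every input, the scores computed from the actual sample mean and the actual embeddings differ from the ideal population scores by

$$O(c\mu+kNL^3\epsilon)\le\mu/4 .$$

After the update, the logit of the intended key exceeds every other logit by at least

$$\frac{\eta\mu}{2kN}\ge\log\frac{kN}{\epsilon}.$$

Its attention weight is therefore at least $1-\epsilon$, which completes the induction.

By a union bound, all $L$ stages succeed with probability at least $1-\delta$. Readout $L$ is then within $2L\epsilon<1/2$ of $e_{\mathrm{hop}_i^k(j)}$ on every input, so its largest entry is the correct one. ∎
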